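\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\disc}{disc}

\begin{document}

\title{Neutrality Determines the Distribution:\\
The Limits of Convex Neutralized Empirical Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A classifier is neutral to a viewpoint hypothesis when their predicted signs are uncorrelated. Neutralized empirical risk minimization, like many later fairness methods, replaces this condition by a convex surrogate. We determine the data distributions on which such a replacement can be faithful, when targets and viewpoints range over a linear class of dimension $d\ge3$. The key is a rigidity theorem: the set of neutral pairs determines the distribution of the inputs, up to a rescaling of each input that no pair can detect. We assume only that decision boundaries have probability zero. A dichotomy follows. Either the direction of the input is that of a Gaussian vector, and neutrality is a linear constraint, or some viewpoint is the sum of three hypotheses neutral to it, and every convex relaxation is vacuous for that viewpoint. We also prove robust versions. If uncorrelated scores always have $\eps$-neutral signs, the distribution is within discrepancy $O(\eps\log(1/\eps))$ of a Gaussian in every dimension, and this rate is optimal. For centered log-concave inputs, the best neutrality that a linear constraint can certify equals the discrepancy from the Gaussian family up to a logarithmic factor.

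\medskip\noindent\textbf{keywords}\enspace neutrality, fairness, classification, convex relaxation, distribution shift, Gaussian characterization
\end{abstract}

\section{Introduction}

In neutralized empirical risk minimization (NERM), proposed by Fukuchi \& Sakuma~\cite{FS}, a learner receives labeled samples and a \emph{viewpoint hypothesis} $g$, such as a learned predictor of gender or political opinion. It must find an accurate \emph{target hypothesis} $f$ with small neutrality risk $|\E\,\sgn(f(x)g(x))|$. This risk is not convex in $f$. They therefore optimize a convex surrogate and prove that the surrogate generalizes. Their bound leaves open when control of a convex quantity gives control of the neutrality risk itself. They also ask how neutralization relates to privacy and to transfer learning.

A special feature of this framework is that the viewpoint is a hypothesis too. If $f$ and $g$ come from the same class, neutrality is a symmetric relation on that class, much like orthogonality. We study this relation as a whole. The following three scenarios turn out to depend on one property of it.

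\textbf{Application 1 (Convex training)} A library offers a convex neutralization routine to which a user may supply any linear viewpoint. For centered Gaussian inputs, it suffices to make $f$ uncorrelated with $g$. For which other inputs does a correct convex routine exist, even one designed with full knowledge of the distribution?

\textbf{Application 2 (Privacy)} A service publishes several scores, each neutral to a private viewpoint. Can an observer recover the viewpoint by combining them?

\textbf{Application 3 (Transfer)} Neutrality is certified on one population, and the classifiers are deployed on another. Neutral pairs are exceptional among all pairs, so one might expect many changes of population to preserve them. Which changes do?

\textbf{Contribution.} First, we prove that neutrality determines the distribution. At every tolerance level, any distribution shift that is visible to the hypothesis class destroys the neutrality of some pair. No smoothness, moment, or support condition is needed (Theorem~\ref{thm:rigid} in Section~\ref{sec:rigid}).

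Second, we make this quantitative with bounds that do not depend on the dimension. They give a converse to the usual discrepancy bound for the transfer of fairness. For a Gaussian source we find the optimal rate (Theorems~\ref{thm:stable} and~\ref{thm:gauss} in Section~\ref{sec:rigid}).

Third, we characterize convex neutralization. Neutrality is convex for all viewpoints exactly when the input has a Gaussian direction, and otherwise three neutral scores can reveal a viewpoint completely. For a class of inputs that includes all centered log-concave ones, we determine up to a logarithm the best guarantee available from any linear constraint (Theorems~\ref{thm:dich} and~\ref{thm:gap} in Section~\ref{sec:convex}). Section~\ref{sec:svm} applies the results to the neutral SVM of~\cite{FS}.

\section{Related Works}

Zafar et al.~\cite{Zafar} and Donini et al.~\cite{Donini} replaced parity of decisions by linear moment constraints on scores. Woodworth et al.~\cite{Woodworth} proposed a second-moment relaxation of equalized odds, which is exact in a jointly Gaussian model. Wu et al.~\cite{Wu} and Song et al.~\cite{Song} studied bounds and calibration for fairness surrogates. Closest to our question, Lohaus et al.~\cite{Lohaus} gave examples on which common relaxations are satisfied by unfair classifiers. These works give sufficient conditions or counterexamples. To our knowledge, the distributions that admit a faithful convex formulation have not been characterized before.

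Ben-David et al.~\cite{BenDavid} bounded the loss of accuracy under distribution shift using the $\mathcal H\Delta\mathcal H$-divergence, and Schumann et al.~\cite{Schumann} gave analogous upper bounds for fairness. We prove lower bounds in terms of the same divergence, for each given pair of distributions. Dwork \& Ilvento~\cite{DI} showed that fairness can fail under composition. Theorem~\ref{thm:dich} identifies exactly when neutrality survives linear composition.

Several of our ideas have classical sources. The disagreement probability of linear classifiers is a projective metric of the kind constructed by Busemann~\cite{Busemann}; see also Ambartzumian~\cite{Amb}. Theorem~\ref{thm:rigid} says that a single level set determines such a metric, in the spirit of the Beckman--Quarles theorem~\cite{BQ}. Its proof imitates the parallel transport proof of the Gauss--Bonnet formula. Theorem~\ref{thm:dich} resembles the characterizations of inner product spaces by orthogonality~\cite{James}, but must recover a measure rather than a norm. The proof of Theorem~\ref{thm:gap} adapts the doubling argument of Hyers~\cite{Hyers} and the argument for Kwapie\'n's theorem~\cite{Kwapien}.

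\section{Neutrality Risk of Linear Hypotheses}

Let $x\in\R^d$ be the feature vector of an input, where $d\ge3$ throughout. The features may be nonlinear and may include a constant. Let $\F$ be the space of linear functions of $x$, which we identify with their weight vectors. \emph{Every distribution below is assumed to satisfy $\Pr(f(x)=0)=0$ for all nonzero $f\in\F$.}

\begin{definition}[neutrality risk~\cite{FS}]
For a distribution $\rho$ and nonzero $f,g\in\F$, let
\[
D_\rho(f,g)=\rho\{x:f(x)g(x)<0\},\qquad
C_\rho(f,g)=\Big|\int\sgn(fg)\,d\rho\Big|=|1-2D_\rho(f,g)|.
\]
The pair is \emph{neutral} if $C_\rho(f,g)=0$. The set $N_\rho(g)$ consists of $0$ and all hypotheses neutral to $g$.
\end{definition}

We use three elementary properties.
\begin{itemize}
\item[(P1)] $D_\rho$ is continuous, satisfies the triangle inequality, and obeys $D_\rho(-f,g)=1-D_\rho(f,g)$.
\item[(P2)] If $h\ne0$ is a nonnegative combination of $f$ and $g$, then $D_\rho(f,g)=D_\rho(f,h)+D_\rho(h,g)$. Indeed, $h$ agrees with $f$ and $g$ wherever they agree.
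\item[(P3)] Every two-dimensional subspace of $\F$ contains a nonzero element of $N_\rho(g)$. This follows from (P1) and the intermediate value theorem.
\end{itemize}

The sign of $f(x)g(x)$ depends only on the line $\R x$. We write $\rho\simeq\sigma$ if this line has the same law under $\rho$ and $\sigma$. When one feature is the constant $1$, this means $\rho=\sigma$. We measure distance by the $\mathcal H\Delta\mathcal H$-divergence~\cite{BenDavid}, or \emph{discrepancy},
\[
\disc(\rho,\sigma)=2\sup_{f,g}|D_\rho(f,g)-D_\sigma(f,g)|.
\]

\subsection{Gaussian and regular distributions}

Let $\gamma_\Sigma$ be the centered Gaussian distribution with positive definite covariance $\Sigma$. Sheppard's formula states that $D_{\gamma_\Sigma}(f,g)=\angle(f,g)/\pi$, where the angle is taken in the inner product $f^T\Sigma g$. Under $\gamma_\Sigma$, neutrality is therefore orthogonality.

\begin{definition}[regular distribution]
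For $L\ge1$, a distribution $\rho$ is \emph{$L$-regular} if, for some inner product on $\F$ and all nonzero $f,g$,
\[
L^{-1}\angle(f,g)\le D_\rho(f,g)\le L\,\angle(f,g).
\]
\end{definition}

Centered log-concave distributions are regular with an absolute constant $L$. After whitening, their two-dimensional marginals have densities that are uniformly bounded below near the origin and have a uniform exponential upper bound~\cite{LV,KLT}.

We will use the following form of the fundamental theorem of projective geometry.

\begin{theorem}[Birkhoff \& von Neumann~\cite{BvN}]\label{thm:bvn}
Let $U\mapsto U^\perp$ be an inclusion-reversing map on the subspaces of a real vector space of finite dimension at least three. If $U^{\perp\perp}=U$ and $U\cap U^\perp=\{0\}$ for all $U$, then the map is the orthogonal complement for some inner product.
\end{theorem}

\section{Rigidity of Neutrality}\label{sec:rigid}

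In this section, we compare the neutral pairs of two distributions. Proofs of the theorems are in the appendices.

\subsection{Neutrality determines the distribution}

\begin{theorem}\label{thm:rigid}
Let $0\le\eta<1$. Suppose that $C_\rho(f,g)\le\eta$ implies $C_\sigma(f,g)\le\eta$ for all nonzero $f,g\in\F$. Then $\rho\simeq\sigma$.
\end{theorem}

With $\eta=0$, knowing which pairs are exactly neutral is enough to identify the distribution. The condition $d\ge3$ is needed. On the circle, the densities proportional to $1$ and $1+\sin4\phi$ have the same neutral pairs.

For the proof, we view hypotheses as lines in a plane and neutral pairs as right angles. We follow the boundary of a polygon by a fine staircase of such lines. After one circuit, the staircase has turned through a double wedge with twice the mass of the polygon. If $\rho$ and $\sigma$ share their right angles, they share their staircases, and this forces the two masses of the polygon to agree.

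\subsection{Transfer risk bound}

\begin{definition}[transfer risk]
The \emph{transfer risk} from $\rho$ to $\sigma$ is
\[
T(\rho,\sigma)=\sup\{C_\sigma(f,g):C_\rho(f,g)=0\}.
\]
\end{definition}

Clearly $T(\rho,\sigma)\le\disc(\rho,\sigma)$. The next two theorems reverse this inequality. In both, $c$ is an absolute constant and $\sigma$ is arbitrary. Expressions of the form $\eps\log(a/\eps)$ are read as $0$ at $\eps=0$.

\begin{theorem}\label{thm:stable}
If $\rho$ is $L$-regular, then $\disc(\rho,\sigma)\le cL^{3/2}\sqrt{T(\rho,\sigma)}$.
\end{theorem}

Thus, from a regular source, neutrality can transfer only if the error of every linear classifier against every linear ground truth transfers too.

\begin{theorem}\label{thm:gauss}
If $T(\gamma_\Sigma,\sigma)\le\eps\le1$, then
\[
\disc(\gamma_\Sigma,\sigma)\le c\,\eps\log(2/\eps).
\]
The rate is optimal. For each $\eps\in(0,1]$, there is a distribution $\sigma$ on the unit sphere of $\R^3$, with second-moment matrix $I/3$, such that $T(\gamma_I,\sigma)\le\eps$ and $\disc(\gamma_I,\sigma)\ge c^{-1}\eps\log(2/\eps)$.
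\end{theorem}

\section{Convex Relaxation of Neutrality}\label{sec:convex}

In this section, we consider arbitrary convex formulations. They may depend on the viewpoint and the distribution in any way.

\subsection{Exact or vacuous}

\begin{theorem}\label{thm:dich}
For every distribution $\rho$, exactly one of the following holds.
\begin{itemize}
\item[(i)] $\rho\simeq\gamma_\Sigma$ for some $\Sigma$, and $N_\rho(g)=\{f:f^T\Sigma g=0\}$ for every $g\ne0$.
\item[(ii)] Some viewpoint $g\ne0$ equals $f_1+f_2+f_3$ with $f_1,f_2,f_3\in N_\rho(g)$.
\end{itemize}
\end{theorem}

In case (ii), every convex set that contains $N_\rho(g)$ also contains $g$, whose neutrality risk has the worst possible value $1$. The same identity answers Application~2. Three scores, each with zero neutrality risk, add up to the private score itself.

\subsection{The best convex certificate}

A convex constraint need not admit every neutral hypothesis. It is still useful if all the hypotheses it admits are nearly neutral. The surrogates of~\cite{FS,Zafar,Donini} define convex sets that are symmetric under $f\mapsto-f$. The positive multiples of such a set fill its linear span, and the neutrality risk is scale invariant. Hence the worst neutrality risk on the set equals that on its span. If the span is $\F$, nothing is certified. The largest spans that can certify anything are hyperplanes.

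\begin{definition}[convexity gap]
The \emph{convexity gap} of $\rho$ is
\[
\Gamma(\rho)=\sup_{g\ne0}\ \inf_H\ \sup_{f\in H\setminus\{0\}}C_\rho(f,g),
\]
where $H$ ranges over the subspaces of $\F$ of codimension one.
\end{definition}

\begin{theorem}\label{thm:gap}
If $\rho$ is $L$-regular, then
\[
\Gamma(\rho)\ \le\ \inf_\Sigma\disc(\rho,\gamma_\Sigma)\ \le\ c_L\,\Gamma(\rho)\log\frac{d}{\Gamma(\rho)},
\]
where $c_L$ depends only on $L$.
\end{theorem}

This is a bound for each individual distribution. Up to the logarithm, a single constraint of the form $f^T\Sigma g=0$ is as good as the best linear constraint designed separately for each viewpoint.

\section{Neutral SVM}\label{sec:svm}

The neutral SVM of~\cite{FS} uses classifiers $w^T\xi+b$, so its feature vector is $x=(1,\xi)$. Case (i) of Theorem~\ref{thm:dich} then says that $\xi$ has the law of $(Z_1,\dots,Z_{d-1})/Z_0$ for a nondegenerate centered Gaussian vector $Z$. These laws are the multivariate Cauchy distributions.

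\begin{corollary}
For linear hypotheses with a bias term and at least two input variables, $N_\rho(g)$ is convex for every viewpoint if and only if the input is multivariate Cauchy. In particular, case (ii) holds whenever the input has a finite mean.
\end{corollary}

The neutralization term of the neutral SVM is the hinge surrogate
\[
C_\psi(f,g)=\max_\pm\E\max(0,1\pm f(x)g(x)).
\]
It satisfies $C_\psi(f,g)\ge1+|\E fg|$, with equality when $|fg|\le1$. For bounded features, its minimizers in $f$ are therefore, up to scale, exactly the hypotheses with $\E fg=0$. Theorem~\ref{thm:gauss} tells us what the best value of the surrogate guarantees.

\begin{corollary}
Let $\rho$ have bounded support and second-moment matrix $\Sigma$. Let $\eps$ be the supremum of $C_\rho(f,g)$ over nonzero $g\in\F$ and nonzero minimizers $f$ of $C_\psi(\cdot,g)$. Then
\[
\eps\le\disc(\rho,\gamma_\Sigma)\le c\,\eps\log(2/\eps).
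\]
\end{corollary}

This $\eps$ is a population quantity, so more samples do not reduce it.

\section{Conclusion}

We showed that (1) the neutral pairs of a linear class determine the distribution, (2) from a regular source, neutrality transfers approximately only when the discrepancy is small, and (3) neutrality is convex exactly for Gaussian directions, with a nearly tight robust version.

The results concern all viewpoints in the class. A particular viewpoint may have a convex neutral set under a non-Gaussian distribution. Neutrality coincides with demographic parity when one of the two classifiers is balanced, and we do not treat parity otherwise. We leave open whether regularity can be removed from Theorems~\ref{thm:stable} and~\ref{thm:gap}, and whether their rates are optimal.

\appendix

\section{Proof of Theorem~\ref{thm:rigid}}

Three linearly independent hypotheses $f_0,f_1,f_2$ define a \emph{chart} $x\mapsto(f_1(x),f_2(x))/f_0(x)\in\R^2$. We keep the names $\rho,\sigma$ for the image measures, which vanish on lines. Let $(p,\alpha)$ denote the oriented line through $p$ with direction angle $\alpha\in\R$. Its left side is $\{f/f_0>0\}$ for a hypothesis $f$. Since $\sgn(fg)=\sgn(fg/f_0^2)$, the disagreement $D_\mu$ of two oriented lines is the $\mu$-mass of the points to the left of exactly one of them.

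\begin{lemma}[staircase lemma]\label{lem:stair}
Let $0<t\le1/2$, and suppose that $|D_\sigma-t|\le\eps$ for every pair of lines with $D_\rho=t$. Let $K$ be a convex polygon with at most seven sides and perimeter $P$. Let $h,\lambda\in(0,1]$ satisfy
\begin{equation}\label{eq:trans}
D_\rho((p,\alpha),(p',\beta))<t\quad\text{if }p,p'\in K,\ |p-p'|\le h,\ |\alpha-\beta|\le\lambda.
\end{equation}
Put $r=h/\sin\lambda$, and let $\partial_rK$ be the closed $r$-neighborhood of $\partial K$. Then
\[
|\sigma(K)-\rho(K)|\le(P/h+7)\eps+O(1/\lambda)\,(\rho+\sigma)(\partial_rK).
\]
\end{lemma}

\begin{proof}
Divide each side into the least number of equal pieces of length at most $h$. List the division points counterclockwise as $p_0,\dots,p_k=p_0$, so $k\le P/h+7$. Let $B_i$ be the closed disc of radius $r$ about $p_i$. A side with more than one piece has pieces of length at least $h/2$. Hence each point lies in $O(1/\lambda)$ of the discs, and it suffices to prove
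\[
|\sigma(K)-\rho(K)|\le e:=k\eps+\sum_{i<k}(\rho+\sigma)(B_i).
\]

\textbf{Construction.} Fix any $\alpha_0$. Suppose that $a_i=(p_i,\alpha_i)$ is given. By \eqref{eq:trans} and (P1), the continuous function $\beta\mapsto D_\rho(a_i,(p_{i+1},\beta))$ is below $t$ at $\alpha_i+\lambda$ and above $1-t\ge t$ at $\alpha_i+\pi-\lambda$. Choose $\beta_i$ between these angles so that $b_i=(p_{i+1},\beta_i)$ has $D_\rho(a_i,b_i)=t$. Then choose $\alpha_{i+1}\in(\beta_i-\pi,\beta_i)$ so that $a_{i+1}=(p_{i+1},\alpha_{i+1})$ has $D_\rho(a_{i+1},b_i)=t$.

Let $q_i$ be the intersection of $a_i$ and $b_i$. The distance from $p_i$ to $b_i$ is $|q_i-p_i|\sin(\beta_i-\alpha_i)\le h$. Thus the triangle $p_iq_ip_{i+1}$ lies in $B_i$. The closed path $p_0q_0p_1q_1\cdots p_k$ is the sum of $\partial K$ and the oriented boundaries of these triangles. Its winding number $w$ therefore satisfies $|w-1_K|\le\sum_{i<k}1_{B_i}$ outside finitely many lines.

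\textbf{A conserved quantity.} Let $z$ travel along this path. For $x$ outside those lines, let $\theta_z(x)$ be the argument of $x-z$, continued along the path from an initial value $\theta(x)\in[0,2\pi)$. For $\mu\in\{\rho,\sigma\}$, define
\[
A_\mu(z,\alpha)=\int\Big\lfloor\frac{\theta_z(x)-\alpha}{\pi}\Big\rfloor\,d\mu(x).
\]
The integrand is bounded. It does not change while $z$ moves along a line of the staircase with direction $\alpha$, because $\theta_z(x)-\alpha$ then avoids $\pi\mathbb Z$. Also, for $\alpha\le\beta\le\alpha+\pi$, the integrands for $\alpha$ and $\beta$ differ by the indicator of $\theta_z(x)\in[\alpha,\beta)+\pi\mathbb Z$. Hence
\[
A_\mu(z,\alpha)-A_\mu(z,\beta)=D_\mu((z,\alpha),(z,\beta)).
\]
Using these two facts along $p_iq_ip_{i+1}$ gives
\[
A_\mu(p_{i+1},\alpha_{i+1})-A_\mu(p_i,\alpha_i)=D_\mu(a_{i+1},b_i)-D_\mu(a_i,b_i).
\]
The total change over the circuit is thus $0$ for $\rho$, and at most $2k\eps$ in absolute value for $\sigma$.

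\textbf{Comparison.} At the end of the circuit, $\theta_z=\theta+2\pi w$. The total change therefore also equals
\[
2\int w\,d\mu-F_\mu(\alpha_k)+F_\mu(\alpha_0),\qquad\text{where }
F_\mu(\alpha)=-\int\Big\lfloor\frac{\theta-\alpha}{\pi}\Big\rfloor d\mu.
\]
The function $J=F_\sigma-F_\rho$ is continuous and $\pi$-periodic, and does not depend on $\alpha_0$. Subtracting the relations for $\sigma$ and $\rho$, we obtain
\[
\big|2(\sigma(K)-\rho(K))-(J(\alpha_k)-J(\alpha_0))\big|\le2e.
\]
Choosing $\alpha_0$ to maximize $J$ gives $\sigma(K)-\rho(K)\le e$. Choosing it to minimize $J$ gives $\sigma(K)-\rho(K)\ge-e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Put $t=(1-\eta)/2$. By assumption, $D_\rho=t$ implies $D_\sigma\ge t$. We first show that it implies $D_\sigma=t$.

Fix independent $u,v\in\F$, and let $u_\alpha=u\cos\alpha+v\sin\alpha$. By (P1) and (P2), there are continuous nondecreasing functions $F_\mu$ with $F_\mu(\beta)-F_\mu(\alpha)=D_\mu(u_\alpha,u_\beta)$ for $0\le\beta-\alpha\le\pi$. Let $G^-(s)$ and $G^+(s)$ be the minimum and maximum of $F_\sigma$ on $F_\rho^{-1}(s)$. They are left-continuous and right-continuous, respectively, and
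\[
G^\pm(s+t)-G^\pm(s)\ge G^-(s+t)-G^+(s)\ge t.
\]
Since $G^\pm(s+1)=G^\pm(s)+1$, the left side has integral $t$ over $s\in[0,1]$. It therefore equals $t$ almost everywhere, and then everywhere by one-sided continuity. Both inequalities are now equalities, so $G^-=G^+$. This proves the claim.

Fix a chart and a rectangle $K$. By uniform continuity of $D_\rho$ on pairs of lines meeting $K$, condition \eqref{eq:trans} holds for some fixed $\lambda$ and all small $h$. Apply Lemma~\ref{lem:stair} with $\eps=0$, and let $h\to0$. Since $\partial K$ is null, $\sigma(K)=\rho(K)$.

The two measures thus agree in every chart. For a fixed $f_0$, every linear function of $x/f_0(x)$ has the same law under $\rho$ and $\sigma$. By the Cram\'er--Wold theorem, so does $x/f_0(x)$ itself. Hence $\rho\simeq\sigma$.
\end{proof}

\section{Proof of Theorem~\ref{thm:stable}}

\begin{proof}
Let $\eps=T(\rho,\sigma)$, which we may assume positive by Theorem~\ref{thm:rigid}. Any two hypotheses lie in a three-dimensional subspace, so we may take $d=3$. Regard the measures as measures on the projective plane. Use charts given by orthonormal bases for the inner product in the definition of regularity.

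Call a triangle \emph{small} if it lies in the unit disc of some chart. Let $\Lambda\ge0$ be the supremum of $(\sigma-\rho)(K)$ over small triangles. Fix a finite triangulation of the projective plane by small triangles. By overlaying it, any union $W$ of cells of an arrangement of at most ten lines splits into $O(1)$ small triangles. Hence
\begin{equation}\label{eq:cells}
\sigma(W)\le\rho(W)+O(\Lambda).
\end{equation}
Applied to a disagreement region and its complement, this gives $\disc(\rho,\sigma)=O(\Lambda)$.

In a chart, the line through $p$ with unit normal $n$ has weight vector $(-n\cdot p,n)$. Regularity therefore has two consequences. A strip of width $s$ has $\rho$-mass $O(Ls)$. Also, \eqref{eq:trans} holds with $t=1/2$ throughout the disc of radius $3$, provided that $\lambda$ is a small constant multiple of $1/L$ and $h\le\lambda$. Fix this $\lambda$, and put $r=h/\sin\lambda=O(Lh)$.

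Let $K_0$ be a small triangle, and let $K_j=K_0+[-3jr,3jr]^2$ for $1\le j\le m+1$, where $3(m+1)r\le1$. These polygons have at most seven sides. The sets $\partial_rK_j$, $1\le j\le m$, are disjoint subsets of $W=K_{m+1}\setminus K_0$. Three strips of width $O(mr)$ cover $W$, so $\rho(W)=O(Lmr)$. By \eqref{eq:cells}, some $j$ satisfies
\[
(\rho+\sigma)(\partial_rK_j)=O(Lr+\Lambda/m).
\]
Lemma~\ref{lem:stair} now gives
\[
(\sigma-\rho)(K_0)\le(\sigma-\rho)(K_j)+\rho(W)
=O\big(\eps/h+L^2r+L\Lambda/m+Lmr\big).
\]
Take $m$ to be a sufficiently large constant multiple of $L$, and take the supremum over $K_0$. The term containing $\Lambda$ is absorbed on the left, leaving $\Lambda=O(\eps/h+L^3h)$.

Set $h=\sqrt{\eps/L^3}$. The constraints on $h$ and $r$ hold if $L\eps$ is below an absolute constant. Otherwise the theorem follows from $\disc\le2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:gauss}}

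\subsection{Upper bound}

The case $\eps=0$ follows from Theorem~\ref{thm:rigid}, so let $\eps>0$. After a linear change of variables and restriction to a three-dimensional subspace, we may assume that $\Sigma=I$ and $d=3$. Normalize $x$ to the unit sphere, so that the Gaussian becomes the uniform measure $\gamma$.

Averaging rotated copies of $\sigma$ preserves the assumption. By averaging against a smooth approximate identity on $SO(3)$ and using (P1) to pass to the limit, we may also assume that $\sigma$ has a smooth density.

\begin{lemma}\label{lem:harnack}
$D_\sigma(u,v)=O(\angle(u,v)+\eps)$ for all unit vectors $u,v$.
\end{lemma}

\begin{proof}
The values of $D_\sigma$ on any two orthogonal pairs differ by at most $\eps$. For orthonormal $a,b$, let $a_s=a\cos s+b\sin s$ and $m(a,b,r)=D_\sigma(a,a_r)$. It suffices to bound this for $16^3r<\pi/2$.

Let $b'\perp a$ be a unit vector with $\angle(b,b')\le\pi/4$. The vector $u=a_{r-\pi/2}$ is orthogonal to $a_r$. It is also orthogonal to $v=a\cos r'+b'\sin r'$, where $\tan r'=\tan r/(b\cdot b')$, so that $r'\le2r$. By (P2) and the triangle inequality,
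\[
D_\sigma(u,a)+D_\sigma(a,a_r)=D_\sigma(u,a_r)\le D_\sigma(u,v)+\eps
\le D_\sigma(u,a)+D_\sigma(a,v)+\eps.
\]
Thus $m(a,b,r)\le m(a,b',2r)+\eps$. Four such steps give
\begin{equation}\label{eq:turn}
m(a,b,r)\le m(a,b',16r)+4\eps\quad\text{for every unit }b'\perp a.
\end{equation}
Splitting the arc from $a_0$ to $a_{r+\pi/2}$ at $a_r$, and alternatively at $a_{\pi/2}$, gives
\begin{equation}\label{eq:jump}
m(a,b,r)\le m(b,-a,r)+\eps.
\end{equation}

Given any other orthonormal pair $a',b'$, choose a unit vector $n$ orthogonal to $a$ and $a'$. Apply \eqref{eq:turn} and \eqref{eq:jump} alternately along
\[
(a,b),\ (a,n),\ (n,-a),\ (n,a'),\ (a',-n),\ (a',b').
\]
We obtain $m(a,b,r)\le m(a',b',16^3r)+14\eps$. The average of $m(a',b',16^3r)$ over all rotations is $16^3r/\pi$, which proves the lemma.
\end{proof}

\textbf{A differential identity.} Write $R\in SO(3)$ as a frame of columns $(a,b,p)$, with $a_s$ as above. Let $X$ and $Y$ be the left-invariant vector fields given by
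\[
X:(\dot a,\dot b,\dot p)=(p,0,-a),\qquad Y:(\dot a,\dot b,\dot p)=(0,p,-b).
\]
Put $X_s=X\cos s+Y\sin s$. Under $X_s$, the vector $a_{s'}$ has velocity $\cos(s-s')p$.

Let $\tau$ be the density of $\sigma-\gamma$ with respect to area, and let
\[
S(u,v)=\int\sgn(u\cdot x)\sgn(v\cdot x)\tau(x)\,dx.
\]
Fix $\theta\in(0,\pi)$, and define the smooth functions
\[
U(R)=S(a_0,a_\theta),\qquad V_s(R)=S(a_s,a_{s+\pi/2}).
\]
We know that $\|V_s\|_\infty\le\eps$, and must bound $\|U\|_\infty$ uniformly in $\theta$. The Haar mean of $U$ is zero, because averaging $\sigma$ over all rotations gives $\gamma$.

On the circle $a_s\cdot x=0$, we have $a_{s'}\cdot x=\sin(s'-s)\,a_{s+\pi/2}\cdot x$. Differentiating across the moving boundary, for $s'-s\notin\pi\mathbb Z$, gives
\[
\frac{d}{dt}S(a_s+tp,a_{s'})\Big|_{t=0}=\sgn(\sin(s'-s))\,G_s,
\]
where
\[
G_s=2\int_{a_s\cdot x=0}(p\cdot x)\sgn(a_{s+\pi/2}\cdot x)\tau(x)\,d\ell(x)
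\]
and $d\ell$ is arc length. Consequently,
\[
X_sV_s=G_s,\qquad XU=G_0-G_\theta\cos\theta,\qquad YU=-G_\theta\sin\theta.
\]
Combining these equations yields
\begin{equation}\label{eq:pde}
(X^2+Y^2)U=X_0^2V_0-X_\theta^2V_\theta.
\end{equation}

\textbf{Inverting the identity.} The fields $X,Y,[X,Y]$ span the Lie algebra. Let $|Q|$ be the Carnot--Carath\'eodory distance from the identity defined by $X,Y$. Balls of radius $r$ have Haar measure $O(r^4)$. Write the heat semigroup of $X^2+Y^2$ as
\[
P_t\varphi(R)=\int\varphi(RQ)k_t(Q)\,dQ.
\]
We use the standard estimates in~\cite[Section V.4]{VSC}. The probability density $k_1$ is bounded below by an absolute constant $\kappa>0$. For $0<t\le1$, $0\le j\le2$, and $Z_i\in\{X,Y\}$,
\[
|Z_1\cdots Z_jk_t(Q)|\le c\,t^{-2-j/2}\exp(-|Q|^2/(ct)).
\]
In particular, $\int|Q|k_t(Q)\,dQ=O(\sqrt t)$ and $\|X_s^2k_t\|_1=O(1/t)$.

Passing from $R$ to $RQ$ moves each $a_s$ through an angle at most $|Q|$. Lemma~\ref{lem:harnack} and the triangle inequality therefore give
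\[
\|U-P_tU\|_\infty=O(\sqrt t+\eps).
\]
By \eqref{eq:pde} and integration by parts,
\[
\|P_tU-P_1U\|_\infty\le\int_t^1\|P_s(X^2+Y^2)U\|_\infty\,ds=O(\eps\log(1/t)).
\]
Finally, $\|P_1U\|_\infty\le(1-\kappa)\|U\|_\infty$, since $U$ has mean zero. Adding the three bounds with $t=\eps^2$ gives $\kappa\|U\|_\infty=O(\eps\log(2/\eps))$. \qed

\subsection{Lower bound}

In an orthonormal chart with polar coordinates $(r,\phi)$, the measure $\gamma_I$ has density $(2\pi)^{-1}(1+r^2)^{-3/2}$. This exceeds $1/20$ for $r\le1$. For $0<\delta\le1/2$, add to it the signed density
\[
\tau=\frac{\delta\sin4\phi}{20r^2}\,1\{\sqrt\delta\le r\le1\}.
\]
The sum is a probability density. Let $\sigma$ be its symmetric lift to the unit sphere. The entries of $xx^T$ are trigonometric polynomials in $\phi$ of degree at most two, so the second-moment matrix remains $I/3$. The double wedge $\phi\in(0,\pi/4)+\pi\mathbb Z$ has $\tau$-mass $\delta\log(1/\delta)/40$.

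Now consider two orthogonal hypotheses. Up to scale, they are $n_i\cdot\xi-t_i$ in the chart, with unit normals $n_i$, offsets $0\le t_1\le t_2$, and $n_1\cdot n_2=-t_1t_2$. If the second hypothesis is constant in the chart, put $t_2=\infty$ and omit this relation. Let $I(r)$ be the integral over $\phi$ of $\sin4\phi$ times the product of their signs. There are three cases for $r\le1$.
\begin{itemize}
\item If $r<t_1$, both signs are constant, and $I(r)=0$.
\item If $t_1<r<t_2$, translate the first line to the origin. This changes signs on angles of total length $O(t_1/r)$. Since $\sin4\phi$ integrates to zero on every half circle, $I(r)=O(t_1/r)$.
\item If $r>t_2$, translate both lines to the origin and rotate one through $O(t_1t_2)$ to make them perpendicular. This changes signs on angles of total length $O(t_2/r)$. The new integrand changes sign under $\phi\mapsto\phi+\pi/2$, so $I(r)=O(t_2/r)$.
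\end{itemize}
Thus $\int_0^1|I(r)|\,dr/r=O(1)$, and $T(\gamma_I,\sigma)=O(\delta)$. Taking $\delta$ to be a small constant multiple of $\eps$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:dich}}

\begin{proof}
Write $N=N_\rho$. In case (i), $N(g)$ is a subspace that omits $g$, so (ii) fails. Conversely, suppose that (ii) fails.

Fix $g\ne0$ and a three-dimensional subspace $V\ni g$. Let $E$ be the span of $N(g)\cap V$. Since $N(g)$ is closed under scalar multiplication and (ii) fails, $g\notin E$. For nonzero $f\in E$, the plane spanned by $f,g$ meets $E$ only in $\R f$. By (P3), $f$ is neutral to $g$. Thus $N(g)\cap V=E$.

Any two elements of $N(g)$ lie in such a $V$, so $N(g)$ is a subspace. It meets every plane nontrivially and omits $g$, so it is a hyperplane.

For a subspace $U$, let $U^\perp=\bigcap_{g\in U\setminus\{0\}}N(g)$. If $f\ne0$ is neutral to a basis of $U$, then by symmetry the subspace $N(f)$ contains $U$. The intersection may therefore be taken over a basis, which gives $\dim U^\perp\ge d-\dim U$. No hypothesis is neutral to itself, so $U\cap U^\perp=\{0\}$, and equality holds. Symmetry gives $U\subseteq U^{\perp\perp}$, and counting dimensions gives $U=U^{\perp\perp}$.

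By Theorem~\ref{thm:bvn}, there is a positive definite $\Sigma$ with $N(g)=\{f:f^T\Sigma g=0\}$ for every $g\ne0$. Hence $\rho$ and $\gamma_\Sigma$ have the same neutral pairs. Theorem~\ref{thm:rigid} gives $\rho\simeq\gamma_\Sigma$.
\end{proof}

\section{Proof of Theorem~\ref{thm:gap}}

The first inequality follows by choosing $H=\{f:f^T\Sigma g=0\}$. For the second, we prove the bound $O(\eps\log(d/\eps))$ and let $\eps$ decrease to $\Gamma(\rho)$. In this appendix, implicit constants depend only on $L$. We may assume that $\eps\log d$ is small, since otherwise $\disc\le2$ suffices.

Lengths and dot products refer to the inner product in the definition of regularity. For each $u\ne0$, choose a hyperplane $H_u$, depending only on $\R u$, on which $C_\rho(u,\cdot)\le\eps$. Note that $u\notin H_u$.

\subsection{An inner product on each three-dimensional subspace}

\begin{lemma}\label{lem:local}
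Every three-dimensional $V\subseteq\F$ has an inner product $B_V$ such that $B_V(u,u)=\Theta(|u|^2)$, and $B_V(u,v)=0$ implies $C_\rho(u,v)=O(\eps)$.
\end{lemma}

\begin{proof}
For $u\in V\setminus\{0\}$, let $n_u\in V$ be a unit normal of $H_u\cap V$. For $u,v\in V$ of length $\Theta(1)$, we have
\begin{equation}\label{eq:normal}
C_\rho(u,v)=O(|n_u\cdot v|+\eps),\qquad |n_u\cdot v|=O(C_\rho(u,v)+\eps).
\end{equation}
For the first bound, rotate $v$ to a nearest direction in $H_u\cap V$ and use regularity. The second is trivial if $v\in\R u$. Otherwise, the half circle of directions from $u$ through $v$ to $-u$ meets $H_u$ at some $v'$. By (P2), $2D_\rho(v,v')\le C_\rho(u,v)+\eps$, and regularity bounds $\angle(v,v')$.

Since $C_\rho$ is symmetric and $C_\rho(u,u)=1$, it follows that
\begin{equation}\label{eq:sym}
|n_v\cdot u|=O(|n_u\cdot v|+\eps),\qquad |n_u\cdot u|=\Omega(1).
\end{equation}

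Choose unit vectors $e_1,e_2,e_3\in V$ with $e_2\in H_{e_1}$ and $e_3\in H_{e_1}\cap H_{e_2}$. By \eqref{eq:sym}, the matrix $(n_{e_i}\cdot e_j)$ has diagonal entries of size $\Omega(1)$ and other entries $O(\eps)$. So these vectors form a basis with bounded condition number. Subscripts on other vectors now denote coordinates in this basis.

Consider the square of vectors $a=se_1+te_2+e_3$ with $|s|,|t|\le1$. Since $|n_{e_3}\cdot a|=\Omega(1)$, we also have $|n_a\cdot e_3|=\Omega(1)$. Define the bounded functions
\[
P(s,t)=\frac{n_a\cdot e_1}{n_a\cdot e_3},\qquad
Q(s,t)=\frac{n_a\cdot e_2}{n_a\cdot e_3}.
\]

Let $w,z$ be vectors of length $\Theta(1)$ in the span of $e_1,e_2$, with $n_w\cdot z=O(\eps)$. We claim that $z_1P+z_2Q$ varies by $O(\eps)$ along each segment of the square parallel to $w$. Fix $a$ on the segment, and put $b=z-(z_1P+z_2Q)e_3$, with $P,Q$ evaluated at $a$. Then $n_a\cdot b=0$. Also, $n_{e_3}\cdot w=O(\eps)$ gives $n_w\cdot e_3=O(\eps)$, and so $n_w\cdot b=O(\eps)$. By \eqref{eq:sym}, both $n_b\cdot a$ and $n_b\cdot w$ are $O(\eps)$. For any $a'$ on the segment, we obtain $n_b\cdot a'=O(\eps)$, and hence $n_{a'}\cdot b=O(\eps)$. Dividing by $n_{a'}\cdot e_3$ proves the claim.

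Write $\approx$ for equality up to $O(\eps)$. The choices $(w,z)=(e_2,e_1)$ and $(e_1,e_2)$ give $P(s,t)\approx P(s,0)$ and $Q(s,t)\approx Q(0,t)$. Next choose
\[
w=e_1-e_2,\qquad z=(n_w\cdot e_2)e_1-(n_w\cdot e_1)e_2.
\]
By \eqref{eq:sym}, $|z_1|$ and $|z_2|$ are $\Theta(1)$. Put $p(s)=z_1P(s,0)$. Since $P(0,0)\approx Q(0,0)\approx0$, the claim gives
\[
p(s)+z_2Q(0,t)\approx p(s+t)\qquad(|s|,|t|,|s+t|\le1).
\]
Setting $s=0$ shows that $z_2Q(0,t)\approx p(t)$. Thus $p(s)+p(t)\approx p(s+t)$.

The bounded function $h(s)=p(s)-sp(1)$ satisfies $h(2s)\approx2h(s)$ on $[0,1/2]$, and $h(1-s)\approx-h(s)\approx h(-s)$ on $[0,1]$. Hence $\sup|h|\le\frac12\sup|h|+O(\eps)$, so $h\approx0$. We conclude that
\[
P(s,t)\approx sP(1,1),\qquad Q(s,t)\approx tQ(1,1).
\]

Let $e=e_1+e_2+e_3$, and define $B_V(u,v)=\sum_i(n_e\cdot e_i)u_iv_i$. Its coefficients have size $\Theta(1)$ by \eqref{eq:sym}. For $a$ in the square and unit $v$, we have shown that
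\[
n_a\cdot v\approx\frac{n_a\cdot e_3}{n_e\cdot e_3}\,B_V(a,v).
\]
Permuting the indices gives the corresponding relation, with the same $B_V$, on the other two squares. Every nonzero vector is a multiple of a vector in one of the three squares. By \eqref{eq:normal}, $B_V(u,v)=0$ therefore implies $C_\rho(u,v)=O(\eps)$. Since $C_\rho(u,u)=1$, the form $B_V$ is definite. Change its sign if necessary.
\end{proof}

\subsection{A single inner product}

Fix a unit vector $e_0$, and normalize $B_V(e_0,e_0)=1$ for all three-dimensional $V\ni e_0$.

We first show that these forms agree up to $O(\eps)$ on overlaps. In a plane of $V\cap V'$ containing $e_0$, take a $B_V$-orthonormal basis $u,v$. Let $v'$ be $B_{V'}$-orthogonal to $u$, in this plane and on the same side of $\R u$ as $v$. Both $v$ and $v'$ have neutrality risk $O(\eps)$ with $u$. By (P2) and regularity, $\angle(v,v')=O(\eps)$, so $B_{V'}(u,v)=O(\eps)$. The same argument gives $B_{V'}(u+v,u-v)=O(\eps)$. The two forms are thus proportional on the plane up to $O(\eps)$, and the normalization makes the factor $1+O(\eps)$.

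Consequently, there is a function $q$ on $\F$ with $q(tu)=t^2q(u)$ such that
\begin{equation}\label{eq:q}
q(u)=(1+O(\eps))B_V(u,u)\qquad\text{whenever }e_0,u\in V.
\end{equation}
By \eqref{eq:q}, $q(u)/|u|^2$ varies by $O(\eps)$ between lines at angle at most $\eps$. We may therefore make it constant on the cells of a fine finite Borel partition of the set of lines. Then $q$ is measurable and \eqref{eq:q} still holds.

Any $u,v$ lie in a three-dimensional subspace with $e_0$. Hence
\[
q(u+v)+q(u-v)=(2+O(\eps))(q(u)+q(v)).
\]
For independent centered Gaussian vectors $W,W'$, symmetry gives
\[
\E q(W+W')=(1+O(\eps))(\E q(W)+\E q(W')).
\]
Let $\xi_i$ be independent standard normal variables. Applying this identity along a balanced binary tree yields, for $m\le d^2$,
\begin{equation}\label{eq:tree}
\E q\Big(\sum_{i=1}^m\xi_iu_i\Big)=(1+O(\eps\log d))\sum_{i=1}^mq(u_i).
\end{equation}
The left side depends only on the matrix $M=\sum_iu_iu_i^T$.

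For positive semidefinite $M$, let $q_-(M)$ and $q_+(M)$ be the infimum and supremum of $\sum_iq(u_i)$ over all finite representations $M=\sum_iu_iu_i^T$. By Carath\'eodory's theorem for cones, any attainable pair $(M,\sum_iq(u_i))$ is attained with at most $d(d+1)/2+1\le d^2$ vectors. Thus \eqref{eq:tree} gives $q_+\le\beta q_-$, where $\beta=1+O(\eps\log d)$.

Both functions are positively homogeneous, $q_+$ is concave, and $q_-$ is convex. The sets $\{(M,y):y\le q_+(M)\}$ and $\{(M,y):y>\beta q_-(M)\}$ are therefore disjoint convex cones, and a hyperplane through the origin separates them. This hyperplane is not vertical, because both cones project onto the full-dimensional positive semidefinite cone. It is thus the graph of a linear functional $M\mapsto\operatorname{tr}(\Sigma M)$ with $\Sigma$ symmetric. Taking $M=uu^T$ gives
\[
q(u)\le u^T\Sigma u\le\beta q(u).
\]
In particular, $\Sigma$ is positive definite.

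Finally, given $f,g$, choose a three-dimensional $V$ containing $e_0,f,g$. Lemma~\ref{lem:local} and Theorem~\ref{thm:gauss}, applied within $V$, give
\[
D_\rho(f,g)=\angle_{B_V}(f,g)/\pi+O(\eps\log(2/\eps)).
\]
In a $B_V$-orthonormal basis of $V$, the form $\Sigma$ and its square root are $I+O(\eps\log d)$. The angles in the two inner products therefore differ by $O(\eps\log d)$. Sheppard's formula now gives $\disc(\rho,\gamma_\Sigma)=O(\eps\log(d/\eps))$. \qed

\end{document}
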